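# How Many Deadlines Does a Server Need? Tight Bounds for Fixed-Utilization Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-utilization server reserves exactly the utilization of its clients and renews its budget at each of its own deadlines. In the RUN algorithm it inherits every client deadline. We determine how many deadlines it needs when they may be placed anywhere. Tasks are assumed to start at time zero, to release a new job at each deadline, and to have job windows of length at least $T$. With $n$ clients, the worst-case number of server deadlines per $T$ time units is exactly $\min(n,4)$. The upper bound is met on-line at every utilization. The lower bound uses servers of small utilization and holds even off-line. For $m$ processors and task utilizations at most $1/2$, the analogous number of scheduling frames is $\Theta(\log m)$. We also show that the deadline-skipping rule of the original RUN preprint can miss deadlines. With the rule given here, RUN averages $O(m\log m)$ preemptions per $T$ time units, however many tasks there are.

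## I. Introduction

### A. Motivation

Regnier, Lima and Massa [1] reduce multiprocessor scheduling to uniprocessor scheduling by alternating two operations. Packing gathers tasks into servers until no two servers fit on one processor. Duality replaces a server $S$ by a server $S^*$ that executes exactly when $S$ does not. Correctness requires each server to be *predictable*: its clients must meet their deadlines however its budget is placed between consecutive server deadlines.

Every server deadline is passed up the reduction and may cause preemptions there. For this reason, Definition III.2 of [1] lets a server skip the deadlines of client jobs that have already completed. That rule is unsafe, as the following system shows.

Take four processors and seven periodic tasks starting at time 0. Three light tasks have utilization $1/6$ and periods 10, 15 and 20. Four heavy tasks have utilization $7/8$ and period 19. The packing is forced: each heavy task is alone, and the light tasks share a server $S$. The five duals are scheduled by EDF on one virtual processor.

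The first deadline of $S$ is 10, so $S^*$ executes in $[0,5)$ and $S$ starts at 5. By time 10 the first job of period 15 is complete, and the rule sets the next deadline of $S$ to 20. The four other duals, whose deadline is 19, therefore keep the virtual processor until $14.5$. Thus $S$ holds a real processor for $57/6$ time units before time 15, while its clients have released only $55/6$ units of work. A processor idles. Since the system is fully utilized, a deadline is missed within the first hyperperiod.

So Theorem III.1 of [1], which asserts predictability under this rule, fails. The published algorithm, RUN [2], lets a server inherit all client deadlines and is not affected. The question behind the rule remains: how many deadlines can a server safely drop without reserving extra bandwidth?

### B. Contribution

Let all job windows have length at least $T$, in the model of Section II. A server that inherits the deadlines of $n$ clients may have $n$ deadlines per $T$ time units. We prove the following.

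1. **Four deadlines suffice.** An on-line rule gives a predictable server with at most four deadlines in any half-open interval of length $T$. These need not be client deadlines. If they must be, an average of eight suffices.
2. **Four are necessary.** The worst case over all sets of $n$ clients is exactly $\min(n,4)$, even for servers that know all future jobs and react to past execution. The hard instances have small utilization. For periodic clients, the lower bound of four is proved over arbitrarily long finite horizons.
3. **No constant suffices on multiprocessors.** The first two results concern cutting time into frames so that each job executes only in frames contained in its window. On $m$ processors, with task utilizations at most $1/2$, the worst-case number of frames per $T$ time units is $\Theta(\log m)$.

The first result also gives RUN a preemption rate that does not depend on the number of tasks.

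### C. Structure

Section II gives the model. Section III constructs the server, and Section IV proves the matching lower bound. Section V treats multiprocessor frames. Section VI derives the consequence for RUN and states the limits of the results. Sections VII and VIII discuss related work and open questions.

## II. System Model and Notation

### A. Fixed-Utilization Tasks

**Definition II.1 (Task [1]).** A task $\tau_i$ has a utilization $u_i\in(0,1]$ and an unbounded set of deadlines. For any two consecutive deadlines $r<d$, it has a job with *window* $[r,d]$ and execution requirement $u_i(d-r)$.

Throughout, 0 is the first deadline of every task, and every window has length at least a given $T>0$. Periodic tasks starting at time 0 are a special case, with $T$ their shortest period. An on-line scheduler knows $T$ and the utilizations, and learns the deadline of a job at its release. Jobs may be preempted and may migrate, but use one processor at a time.

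We use two classical facts.

- **Horn [3].** Jobs with windows of positive length are feasible on one processor of speed $U$ if and only if, for all $x<y$, the jobs with windows inside $[x,y]$ require at most $U(y-x)$. In that case EDF meets all deadlines.
- **McNaughton [4].** Amounts of work that are each at most $L$, and total at most $mL$, can be scheduled on $m$ processors in an interval of length $L$.

### B. Grids and Frames

**Definition II.2 (Grid).** A grid is an unbounded set $\Lambda=\{0=a_0<a_1<\cdots\}$. The intervals between consecutive points are its *frames*. Its *density* is
$$\limsup_{t\to\infty}\ \frac Tt\,\bigl|\Lambda\cap[0,t]\bigr| .$$

**Definition II.3 (Supporting Grid).** The *trimmed window* of a job is the union of the frames contained in its window. A grid *supports* a task set on a platform if some schedule completes every job within its trimmed window.

Adding points to a grid can only enlarge trimmed windows, so it preserves support.

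### C. Servers

**Definition II.4 (Predictable Server).** Consider client tasks of total utilization $U\le1$. The deadlines of their server form a grid. At time $a_j$ the server fixes $a_{j+1}$, and it then receives a budget of exactly $U(a_{j+1}-a_j)$ units of processor time within that frame. A placement of these budgets is a *supply*. The server is *predictable* if its clients meet all their deadlines under every supply.

The *weight* of client $\tau_i$ is $w_i=u_i/U$. Unlike [1], we do not require server deadlines to be client deadlines. The reduction does not use that requirement, and we return to it in Section III-C.

## III. Servers with Four Deadlines

### A. From Grids to Servers

We use the following policy, called *frame EDF*. At each grid point the server sorts its pending jobs by deadline. It executes them in that order and ignores new releases until the next grid point.

**Lemma III.1.** *If $\Lambda$ supports the clients on one processor of speed $U$, then the frame EDF server with deadlines $\Lambda$ is predictable.*

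*Proof.* On a processor of speed $U$, frame EDF is EDF for the trimmed windows, since trimming never reverses the order of two deadlines. So it completes every job within its trimmed window. Under any supply, each frame offers the same total capacity as that processor, and the list of jobs is fixed throughout the frame. By induction, every job receives the same amount in every frame. ∎

### B. Admissible Frames

A budget delivered early may find too little released work. A budget delivered late may come after a client deadline. We use one quantity to guard against each danger.

Put $h=T/2$. Let $\mathrm{next}_i(t)$ be the first deadline of $\tau_i$ strictly after $t$, and $\mathrm{prev}_i(t)$ the last one strictly before $t$. Define
$$\beta(t)=\sum_i w_i\min\{h,\ \mathrm{next}_i(t)-t\},\qquad \alpha(t)=\sum_i w_i\min\{h,\ t-\mathrm{prev}_i(t)\}.$$
We call the two minima the *residual* and the *age* of $\tau_i$ at $t$.

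**Definition III.1 (Admissible Interval).** An interval $[a,b]$ with $a<b$ is admissible if $b-a\le\min\{\beta(a),\alpha(b)\}$.

**Lemma III.2.** *A grid whose frames are all admissible supports the clients on one processor of speed $U$.*

*Proof.* Frames have length at most $T/2$, so every window contains a frame. It remains to check Horn's condition for the trimmed windows on each interval $[a_j,a_k]$ with $j<k$. Put $t=a_{k+1}$. Every job to be counted has its original deadline strictly before $t$.

If $j=0$, these jobs require at most
$$\sum_i u_i\,\mathrm{prev}_i(t)\le U\bigl(t-\alpha(t)\bigr)\le Ua_k .$$

If $j\ge1$, they are also released strictly after $s=a_{j-1}$. When $t-s\le T$ there is no such job. Otherwise, the windows of those jobs that belong to $\tau_i$ have total length at most
$$\max\{0,\ \mathrm{prev}_i(t)-\mathrm{next}_i(s)\}\ \le\ t-s-\min\{h,\mathrm{next}_i(s)-s\}-\min\{h,t-\mathrm{prev}_i(t)\}.$$
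The right side is nonnegative because $t-s>2h$. Multiplying by $u_i$ and summing bounds the requirement by $U(t-s-\beta(s)-\alpha(t))$. Since $[s,a_j]$ and $[a_k,t]$ are admissible, this is at most $U(a_k-a_j)$. ∎

Both $\alpha$ and $\beta$ can be arbitrarily small near a cluster of client deadlines. The next lemma shows that this cannot obstruct many frames in succession.

**Lemma III.3 (Four Pieces).** *If $0\le b_0<b_1<b_2<b_3<b_4=b_0+T$, then one of the intervals $I_j=[b_j,b_{j+1}]$ is admissible.*

*Proof.* Suppose none is. Scale time so that $h=1$ and $T=2$.

*Passing to a circle.* Replace the deadlines of each client by $x+2\mathbb Z$. Here $x$ is one of its deadlines in $[b_0,b_4]$ if it has any, and $x=b_0$ otherwise. The original deadlines are at least 2 apart, so no residual on $[b_0,b_4)$ and no age on $(b_0,b_4]$ increases. The four intervals remain inadmissible. We now regard them as arcs of a circle of length 2, on which each client has one deadline.

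Let $L_j$ be the length of $I_j$. Call an arc *left-bad* if $\beta$ at its left end is less than its length. Call it *right-bad* if $\alpha$ at its right end is less than its length. Every arc is bad in at least one way.

*Adjacent arcs.* Let $[a,b]$ and $[b,c]$ be adjacent arcs with $c-a\le1$. We claim that one cannot be left-bad while the other is right-bad.

If the first is right-bad and the second left-bad, then $\alpha(b)+\beta(b)<1$. This is impossible, because every client has age 1 or residual 1 at $b$.

If the first is left-bad and the second right-bad, then $\beta(a)+\alpha(c)<c-a$. For a client with a deadline in $(a,c)$, the residual at $a$ and the age at $c$ sum to $c-a$. For any other client, each of them is at least $c-a$. So this case is impossible too.

The four lengths sum to 2. Hence one of $L_0+L_1$ and $L_2+L_3$ is at most 1, and so is one of $L_1+L_2$ and $L_3+L_0$. After rotating the labels,
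$$L_0+L_1\le1,\qquad \sigma:=L_1+L_2\le1 .$$
Reflecting the circle exchanges the two kinds of badness, and exchanges $I_0$ with $I_2$. So we may assume that $I_1$ is left-bad. By the claim, $I_0$ and $I_2$ are then left-bad as well.

*Weight inequalities.* Let $p_j$ be the weight of the clients whose deadline is interior to $I_j$. Suppose that $I_j$ is left-bad and $L_j\le1$. At its left end, every client not counted in $p_j$ has residual at least $L_j$. If those counted in $p_k$, with $k\neq j$, have residual at least $L_j+g$, it follows that $p_jL_j>p_kg$. The same holds for a right-bad arc, using ages at its right end.

At the left end of $I_0$, the clients of $I_2$ have residual at least $L_0+L_1$. At the left ends of $I_1$ and $I_2$, the clients of the preceding arc have residual 1. Therefore
$$p_0L_0>p_2L_1,\qquad p_1L_1>p_0(1-L_1),\qquad p_2L_2>p_1(1-L_2).$$
In particular $p_0,p_1,p_2>0$. Multiplying the three inequalities gives
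$$L_0>\frac{(1-L_1)(1-L_2)}{L_2}=\frac{1-\sigma}{L_2}+L_1. \tag{1}$$

Next we show that
$$L_3>\frac{L_2}{\sigma}=1-\frac{L_1}{\sigma}. \tag{2}$$
This is clear if $L_3>1$, so let $L_3\le1$. Both $L_3+L_0$ and $L_2+L_3$ are at least 1. Hence the clients of $I_1$ have residual 1 at the left end of $I_3$ and age 1 at its right end. Whichever way $I_3$ is bad, $p_3L_3>p_1(1-L_3)$. Also, the clients of $I_3$ have residual at least $L_1+L_2$ at the left end of $I_1$, so $p_1L_1>p_3L_2$. Multiplying gives $L_1L_3>L_2(1-L_3)$, which is (2).

*Conclusion.* By (1) and (2),
$$2=L_0+\sigma+L_3>2+(1-\sigma)\left(\frac1{L_2}-1-\frac{L_1}{\sigma}\right).$$
But $1/L_2\ge\sigma/L_2=1+L_1/L_2\ge1+L_1/\sigma$. The last product is therefore nonnegative, a contradiction. ∎

### C. Deadline Assignment

**Definition III.2 (Sparse Server).** The sparse server uses frame EDF. At its deadline $a$, it takes as its next deadline the largest $b$ for which $[a,b]$ is admissible.

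**Theorem III.1 (Four Deadlines).** *For any clients of total utilization at most one, the sparse server is well defined, on-line and predictable. Its deadlines do not depend on the supply, and satisfy $a_{j+4}\ge a_j+T$ for all $j$.*

*Proof.* The function
$$b-\alpha(b)=\sum_i w_i\max\{b-h,\ \mathrm{prev}_i(b)\}$$
is nondecreasing and left-continuous, and is at most $a$ for $b$ slightly above $a$. Also $\beta(a)>0$. Hence the largest admissible $b$ exists. It is at most $a+h$, and each client has at most one deadline in $(a,a+h]$. So $b$ is determined by the windows of the current jobs at time $a$.

Suppose that $a_{j+4}<a_j+T$. Put $b_0=a_j$ and $b_4=a_j+T$. By maximality, $[a_{j+3},b_4]$ is inadmissible. As $\beta$ is right-continuous, $[b_3,b_4]$ is also inadmissible for some $b_3\in(a_{j+3},b_4)$. Now $[a_{j+2},b_3]$ is inadmissible by maximality. In the same way we obtain $b_2\in(a_{j+2},b_3)$ and $b_1\in(a_{j+1},b_2)$ with $[b_2,b_3]$ and $[b_1,b_2]$ inadmissible. Finally, $[b_0,b_1]$ is inadmissible by maximality. This contradicts Lemma III.3.

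Thus $a_{j+4}\ge a_j+T$, and the deadlines form a grid. Lemmas III.2 and III.1 give predictability. ∎

If server deadlines must be client deadlines, replace each grid point by the nearest client deadline on each side. No trimmed window shrinks. Indeed, if $a$ is the first grid point at or after a release $r$, then the last client deadline at or before $a$ lies in $[r,a]$. The other end of the window is symmetric. The new grid is therefore supporting and has density at most eight.

## IV. A Matching Lower Bound

In this section a server may use any policy for its clients. It may know all future jobs, and it may choose each deadline according to the supply received so far.

Call the supply *early* in a frame if the budget comes in one piece at the start, and *late* if it comes in one piece at the end. Let $\Lambda$ be the grid that a predictable server produces when the supply is always early. The supply could switch to late in any frame of $\Lambda$, after the end of that frame has been fixed. This is what constrains $\Lambda$.

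Let $V(t)$ be the weighted mean of the clients' last deadlines at or before $t$. The work due by time $t$ is then $UV(t)$.

**Lemma IV.1.** *Suppose that $U\le1/2$ and that all windows have length at most 3. Put $\rho=12U$. Then:*

1. *for every $t\ge0$, $\Lambda$ has a point in $[V(t),\,t+\rho]$;*
2. *for every client window $[r,d]$, $\Lambda$ has two points in $[r-\rho,\,d+\rho]$.*

*Proof.* Under early supply, the second half of a frame receives nothing and so contains no window. Hence frames have length at most 12, and budgets are at most $\rho$.

(1) Let $[a,b)$ be the frame containing $t$. If $b\le t+\rho$, take $b$. Otherwise make the supply late in this frame. Only $Ua$ units are then supplied by time $t$, so $a\ge V(t)$, and we take $a$.

(2) Let $[a,b)$ be the frame containing $d$. A frame with early supply can serve the job only if it starts at a point $a'\in[r-\rho,d]$. If $b\le d+\rho$, take such a point $a'$ together with $b$. Otherwise make the supply late in $[a,b)$. That frame cannot now serve the job, so there is such a point $a'<a$. Take $a'$ and $a$. ∎

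The construction has a dominant client, a light client that lags slightly behind it, and some much lighter clients called *probes*. In each round, the first two force two server deadlines close together. A probe whose window fits between consecutive pairs forces two more.

**Theorem IV.1 (Server Lower Bound).** *Let $\varepsilon>0$.*

*(a) For every $n$, there is a set of $n$ fixed-utilization tasks for which the grid $\Lambda$ of every predictable server has density at least $\min(n,4)-\varepsilon$.*

*(b) For arbitrarily large $H$, there is a set of periodic tasks with periods in $[T,2T]$ for which every such grid has at least $(4-\varepsilon)H/T$ points in $[0,H]$.*

*These task sets have small total utilization. When they are rescaled to utilization one, the same bounds hold for every grid that supports them on one processor.*

*Proof.* Take $T=1$ and $0<\eta\le\gamma\le1/20$. Put
$$P=1+7\gamma,\qquad p=\gamma/6,\qquad q=p\eta/6,\qquad U=p\eta/48 .$$
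Then $\rho=p\eta/4<\gamma$. Client $B$ has weight $p$, the probes have total weight $q$, and client $A$ has the remaining weight and period $P$. All windows will have length in $[1,3]$. *Round* $k\ge1$ is the interval $[kP-\gamma,(k+1)P-\gamma)$. Lemma IV.1 gives three facts.

(i) We have $V(kP)\ge kP-3(p+q)\ge kP-\gamma$. So $\Lambda$ has a point in $[kP-\gamma,\,kP+\rho]$.

(ii) Suppose that $B$ has a deadline $t\in[kP+\eta,\,kP+\gamma]$. Then $V(t)\ge kP+p\eta-3q>kP+\rho$. So $\Lambda$ has a point in $(kP+\rho,\,kP+2\gamma)$.

(iii) Put $z_k=kP+3\gamma$, and suppose that a probe has a window inside $[z_k,\,z_k+1+\gamma]$. This interval ends at $(k+1)P-3\gamma$. So $\Lambda$ has two points in $(kP+2\gamma,\,(k+1)P-2\gamma)$.

The three ranges are disjoint and lie in round $k$.

*Part (a).* Take $\eta=\gamma$. Besides 0, client $B$ has the deadlines $kP+\gamma$ for $k\ge1$. One probe has the deadlines $z_k$ and $z_k+1$ for odd $k$, and another has them for even $k\ge2$.

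With all four clients, every round contains four grid points. Without the second probe, rounds contain at least four and two points alternately. With only $A$ and $B$ they contain two, and with only $A$ they contain one. For $n>4$, split $A$ into copies. The density is thus at least $\min(n,4)/P$, and we choose $\gamma$ small.

*Part (b).* Take an integer $K>1/\gamma$ and $\eta=\gamma/K$. Give $B$ the period $P+\eta$, so that (ii) applies for $1\le k\le K$. For each integer $k$ with $1/\gamma\le k\le K$, add a probe of period $z_k/\lfloor z_k\rfloor\in[1,1+\gamma]$. It releases a job at $z_k$, so (iii) applies. With $H=(K+1)P$, the interval $[0,H]$ contains at least $4(K-1/\gamma)$ grid points. Choose $\gamma$ small and then $K$ large.

Finally, support is unchanged when the utilizations and the processor speed are scaled together. By Lemma III.1, a supporting grid for the rescaled tasks gives a predictable server for the original ones. ∎

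The union of the client deadlines is a supporting grid of density at most $n$, since it trims no window. Theorems III.1 and IV.1 therefore determine the worst case.

**Corollary IV.1.** *Over all sets of $n$ clients, the supremum of the deadline density needed by a predictable server is exactly $\min(n,4)$. The same holds for supporting grids on one fully utilized processor.*

## V. Multiprocessor Frames

A grid that supports a task set on $m$ processors splits the scheduling problem into equal-deadline problems, one per frame. Each is solved by McNaughton's rule. We now ask how dense such a grid must be.

A task of utilization one needs all its deadlines on the grid, so some restriction on utilizations is necessary. We take $u_i\le1/2$.

### A. Lower Bound

**Theorem V.1 (Logarithmic Lower Bound).** *For every $m\ge2$, there are $2m$ tasks of utilization $1/2$ such that every grid supporting them on $m$ processors has density greater than $\frac14\log_2m$.*

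*Proof.* Take $T=1$, $\delta=1/2$ and $k=\lfloor\log_2m\rfloor+1$. For $\ell=0,\dots,k-1$, create $2^\ell$ tasks with deadlines 0 and $j+\delta2^{-\ell}$ for all integers $j\ge1$. This uses $2^k-1<2m$ tasks. The others have period 1.

Fix $j\ge1$. The first $j$ jobs of all the tasks together require $mj+k\delta/2$. At least $k\delta/2$ of this work is therefore executed after time $j$.

Consider a frame that ends at $j+x$, with $x>0$. Among these jobs, it can serve only those whose deadline is at least $j+x$. Their number is at most
$$\sum_{\ell\ge0:\ 2^\ell\le\delta/x}2^\ell<\frac{2\delta}{x}.$$
Each executes for at most $x$ in this frame after time $j$. So the frame contributes less than $2\delta$, and contributes nothing if $x>\delta$. Hence more than $k/4$ frames end in $(j,j+\delta]$, for every $j$. ∎

The argument also applies to periodic tasks over arbitrarily long finite horizons. Give class $\ell$ the period $1+\eta2^{-\ell}$, and use $\delta=j\eta$ for $j\le1/(2\eta)$.

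### B. Upper Bound

A *rate plan* assigns to each task an execution rate $x_i(t)\in[0,1]$. We first solve a local problem in which each task has a single deadline.

**Lemma V.1.** *Consider tasks with $u_i\le1/2$ and total utilization $W\le m$, and points $X_i\in(0,1)$. Give $\tau_i$ two jobs, with windows $[-1,X_i]$ and $[X_i,2]$. There are a grid on $[-1,2]$ with at most $2\log_2m+27$ interior points, and a rate plan of constant total rate $W$, such that every job is completed within its trimmed window.*

*Proof.* Any subset of the tasks with total utilization $U\le1$ has a *basic plan*, of total rate $U$, which uses at most 12 grid points in $[-1,2)$. To obtain it, continue the tasks with deadlines $3,4,\dots$, apply Theorem III.1 and Lemma III.2 with $T=1$ and origin $-1$, and add the point 2. This settles the case $W\le1$, so let $W>1$.

*Marking.* Order the tasks so that $X_1\le X_2\le\cdots$, and put $M_i=u_1+\dots+u_i$. Take as thresholds $W/2$ and the numbers $2^\ell$ and $W-2^\ell$ for the integers $\ell\ge-1$ with $2^\ell\le W/2$. There are at most $2\log_2m+3$ thresholds. Any two consecutive ones $\theta<\theta'$ satisfy $\theta'-\theta\le\min\{\theta,\,W-\theta'\}$.

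Mark $\tau_i$ if $(M_{i-1},M_i]$ contains a threshold, and put the deadline $X_i$ of each marked task on the grid. The unmarked tasks form maximal consecutive groups. The *head* precedes all marked tasks and the *tail* follows them all. Each has utilization at most $1/2$ and may be empty.

Any other group is a *middle group*. Let $Q$ be its utilization, and let $W_-$ and $W_+$ be the total utilizations before and after it in the order. The group lies between consecutive thresholds, so
$$Q\le\min\{W_-,W_+\}. \tag{3}$$

*Middle groups.* Start from the rates $x_i(t)=u_i$. For each middle group, let $a\le b$ be the deadlines of its two marked neighbors. If $a=b$, nothing is needed. Otherwise, summing over the group, put
$$E=\sum u_i(X_i-a),\qquad F=\sum u_i(b-X_i),$$
so that $E+F=Q(b-a)$. Add the following amounts to the rates.

| Task $\tau_i$ | on $[-1,0]$ | on $[a,b]$ | on $[1,2]$ |
|---|---|---|---|
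| before the group | $0$ | $u_iF/(W_-(b-a))$ | $-u_iF/W_-$ |
| in the group | $u_i(X_i-a)$ | $-u_i$ | $u_i(b-X_i)$ |
| after the group | $-u_iE/W_+$ | $u_iE/(W_+(b-a))$ | $0$ |

Summed over all tasks, each column is zero. The work of each job is unchanged, since $X_i\le a$ before the group and $X_i\ge b$ after it.

By (3), the entries of the middle column have absolute value at most $u_i$. Those of the outer columns have absolute value at most $u_i(b-a)$. The intervals $[a,b]$ of different groups lie in $[0,1]$ and have disjoint interiors. So after all groups have been treated, $0\le x_i\le2u_i\le1$.

A task of a middle group has rate zero between the grid points $a$ and $b$ that surround its deadline. Its jobs therefore respect their trimmed windows. So do those of the marked tasks.

*Head and tail.* Let $U\le1/2$ be the utilization of the head, and let $c$ be the first marked deadline. The total rate of the head is now $U$ on $[-1,c]$. On $[c,2]$ it is a function $y(t)\le2U\le1$ with integral $U(2-c)$.

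Add the grid points of the head's basic plan, and let the head follow that plan until $c$. Its first jobs are then complete, and its second jobs have $U(2-c)$ units of work left. Their trimmed windows all contain $[c,2]$. Execute this work there, in any order, at total rate $y(t)$.

Treat the tail in the same way with time reversed. These two steps add at most 24 points and leave the total rate unchanged. ∎

**Theorem V.2 (Logarithmic Upper Bound).** *Every task set with $u_i\le1/2$ and total utilization at most $m$ is supported on $m$ processors by a grid of density at most $6\log_2m+84$. The grid and the schedule can be computed on-line.*

*Proof.* Scale time so that $T=3$, and put all nonnegative integers on the grid. Let $G_k$ be the set of tasks with a deadline in $(k,k+1)$. It is empty for $k<3$. A task of $G_k$ has no other deadline in the *zone* $[k-1,k+2]$. Its next deadline is greater than $k+3$, so the zones of any one task have disjoint interiors.

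Apply Lemma V.1 to each $G_k$ in its zone, and add the resulting points to the grid. Outside its zones, run $\tau_i$ at rate $u_i$. Every job then receives its requirement within its trimmed window. Individual rates are at most 1, and the total rate is at most $m$. McNaughton's rule turns the work assigned to each frame into a schedule.

Each $k$ contributes at most $2\log_2m+28$ points, which gives the density bound.

A job with deadline in $(k,k+1)$ is released before $k-1$, so the plan for a zone is known when the zone starts. At each integer time, all zones that overlap the next unit interval have started. The construction is therefore on-line. ∎

## VI. Assessment

Regnier et al. [2] prove that RUN schedules any fixed-utilization task set of total utilization $m$ on $m$ processors, with $O(\log m)$ preemptions per job on average. For $n$ tasks this allows $O(n\log m)$ preemptions per $T$ time units. Sparse servers remove the dependence on $n$.

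**Theorem VI.1 (Preemption Rate).** *Let $m\ge2$. Any fixed-utilization task set with total utilization $m$ and windows of length at least $T$ can be scheduled on-line on $m$ processors with an average of $O(m\log m)$ preemptions per $T$ time units.*

*Proof.* Pack the tasks into servers so that any two servers have total utilization above one. There are fewer than $2m$ of them [1, Lemma IV.2]. Make each a sparse server. By Theorem III.1, they are fixed-utilization tasks that together release fewer than $8m$ jobs in any half-open interval of length $T$. Schedule them by RUN, which preempts them $O(m\log m)$ times per $T$ time units on average.

The clients meet their deadlines by predictability. Under frame EDF, a client is interrupted only when its server is preempted or exhausts a budget. The latter happens once per server job. ∎

Counting a migration as a preemption, this is within a factor $O(\log m)$ of the best possible. Take $m+1$ tasks of period $T$ and utilization $m/(m+1)$. In one period, join each job to the processors it uses. No nonempty proper subset of the jobs fills a whole number of processors, so this graph is connected. It thus has at least $2m$ edges, which forces $m-1$ migrations.

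The results have four limits.

- Each deadline must be the next release, so sporadic tasks are not covered.
- Sparse servers are used only at the first level of the reduction, because their own windows may be short.
- The server lower bound is a worst case over utilizations. Fewer deadlines might suffice at a fixed high utilization.
- For periodic tasks, the lower bounds are proved over arbitrarily long finite horizons, not as long-run averages for a single task set.

## VII. Related Work

Fixed-utilization servers, predictability and the proposal to skip client deadlines come from [1]. RUN [2] and its successor QPS [5] use servers that inherit their clients' deadlines. Deadline partitioning [6] likewise cuts time at every deadline in the system. These methods lose no bandwidth, but their number of cuts grows with the number of tasks. Moir and Ramamurthy [7] observed earlier, for Pfair supertasks, that an aggregate with exactly its members' utilization can fail them.

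Another line of work uses a fixed replenishment period. The periodic resource model of Shin and Lee [8] generally requires extra bandwidth. Easwaran, Shin and Lee [9] obtain optimality with a period equal to the greatest common divisor of the task periods, which may be far smaller than $T$. Slot-based algorithms [10], [11] use slots that are a fixed fraction of $T$, and approach full utilization only as that fraction tends to zero. These methods also handle sporadic arrivals. By using the known next release of each task, the sparse server obtains both exact bandwidth and a constant number of replenishments per $T$.

Confining a job to frames inside its window is the classical constraint of cyclic executives [12], [13]. Deutschbein et al. [14] study such executives on multiprocessors. That work uses frames of equal length. We know of no earlier tight bounds on the number of variable-length frames, or of server deadlines, needed when there is no spare capacity.

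## VIII. Conclusion

A server with many clients can drop almost all of their deadlines, although completion of a job is not a safe reason to drop one. When windows have length at least $T$, four freely placed deadlines per $T$ time units always suffice, and no smaller constant does. On $m$ processors, with task utilizations at most $1/2$, the corresponding number of frames is $\Theta(\log m)$.

Three constants remain to be determined: the one for a server of prescribed utilization, the long-run one for periodic clients, and the one for servers restricted to client deadlines, which lies between four and eight.
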